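# Effective Width and Sharp Transfer Rates in Deep Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

DeZoort and Hanin proposed a parameterization of residual graph neural networks (GNNs) under which learning rates empirically transfer across width $D$ and depth $L$. We prove transfer for SGD and find an unexpected cause: a deep network leaves most of its width unused. With $n_0$ input features and $k$ outputs, the node features stay within $O(L^{-1/2})$ of one fixed subspace of dimension $n_0+k$, however large $D$ is. The predictions are within $O(1/L+1/\sqrt D)$ of those of a nonlinear graph ODE with $n_0+k$ channels. If the encoder and decoder start orthonormal, the error falls to $O(1/L+1/\sqrt{DL})$, so a deep proxy of width $n_0+k$ suffices for tuning on a finite grid. Both prediction rates are sharp in the worst case.

These results assume a fixed number of steps, a smooth activation, Gaussian residual weights and no normalization layers. They are uniform over graphs whose message passing operators have bounded row sums. On graphs without edges they give, for Gaussian initialization, the ResNet output rate conjectured by Chaintron, Chizat and Maass. We also show that the low rank can fail after one step of Adam.

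## 1 Introduction

Hyperparameter transfer lets one tune a large model by tuning a small one [4, 5]. DeZoort and Hanin [1] brought it to GNNs with an architecture that alternates message passing and MLP blocks, each multiplied by $1/L$. Their evidence consists of experiments and a one-step scaling analysis of a linear model. It leaves open what the nonlinear network converges to during training, how fast it converges, and how small a proxy can be.

The strongest related theorem we know concerns ResNets without a graph. For blocks of hidden width $M$, Chaintron, Chizat and Maass [2] bound the distance to the infinite-size limit, after a fixed number of clipped gradient steps, by
$$O\Big(\frac1L+\sqrt{\frac{D}{ML}}+\frac1{\sqrt D}\Big),$$
provided $D=O(M)$ and $\log L=O(M)$. They ask whether these two constraints are necessary. They also conjecture that for the outputs the middle term should be $D/(ML)$.

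Our starting point is a feature of the benchmarks in [1]: their inputs and outputs are small. The sum $m=n_0+k$ is 11 for MNIST Superpixels, 12 for QM9 and 35 for PascalVOC-SP. In a language model the corresponding number exceeds the width, and the effect described here cannot be seen.

Under the assumptions listed in the abstract, and with constants that may depend on $m$, we prove the following.

- **Effective width.** Under SGD the residual stream, and hence the messages, asymptotically occupies at most $m$ dimensions at every width (Theorem 1a).
- **Sharp rate.** The predictions converge to those of an $m$-channel model at rate $1/L+D/(ML)+1/\sqrt D$ (Theorem 1b), and an example attains this rate (Prop. 2). For Gaussian initialization this proves the conjectured upper bound of [2], without clipping and without either shape constraint.
- **Narrow proxies.** The $1/\sqrt D$ term comes only from the Gram matrix of the encoder and decoder, and an orthonormal initialization removes it. Learning rates chosen from a finite grid then transfer from a deep network of width $m$ to deep networks of any larger width (Corollary 3).
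- **Adam is different.** With $m=4$, one Adam step on the second MLP matrices can produce features that are far from every subspace of a prescribed dimension (Prop. 4).

## 2 Summary of Results

Secs. 2.1 and 2.2 fix the model and its limit. Secs. 2.3 and 2.4 treat SGD, and Sec. 2.5 treats Adam. The proofs are in Appendix B.

### 2.1 Graph Notation

We regard a dataset as one finite graph, the disjoint union of its members. Node $u$ has input $\xi(u)\in\mathbb R^{n_0}$ and loss $\mathcal L_u:\mathbb R^k\to\mathbb R$.

Two matrices act on the node index. The first is the message passing operator $P$, with $(Px)(u)=\sum_vP_{uv}x(v)$. The second is a pooling operator $Q$, which is the identity for node-level tasks and the mean over each member graph for graph-level tasks.

Step $t$ of SGD descends $\sum_u\mu^t_u\mathcal L_u(z(u))$, where $z$ is the prediction. The probability vectors $\mu^0,\dots,\mu^{T-1}$ describe the batches and are fixed in advance. One more probability vector $\mu$ is used for evaluation. It may describe a validation set or a single node.

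### 2.2 Base Transfer GNN and Its Narrow Limit

The network has node features $x_i(u)\in\mathbb R^D$. For $\ell=0,\dots,L-1$,
$$
\begin{aligned}
x_0&=U\xi, & x_{2\ell+1}&=x_{2\ell}+\frac1L A_\ell Px_{2\ell},\\
z&=V^\top Qx_{2L}, & x_{2\ell+2}&=x_{2\ell+1}+\frac1{LM}\sum_{j=1}^M b_{\ell j}\,\phi(a_{\ell j}\cdot x_{2\ell+1}).
\end{aligned}\tag{1}
$$
The residual weights start independent, with $A_\ell$ having $\mathcal N(0,1/D)$ entries and $a_{\ell j},b_{\ell j}\sim\mathcal N(0,I_D)$. SGD uses the learning rates $\eta_U,\ \eta_V,\ L\eta_A,\ LM\eta_a,\ LM\eta_b$ for the five kinds of weight.

Put $m=n_0+k$ and assume $D\ge m$. Let $W=[U\ V]\in\mathbb R^{D\times m}$ be the initial encoder and decoder, and let $\Sigma=W^\top W$. We call $W$ *Gaussian* if it has independent $\mathcal N(0,1/D)$ entries, and *orthonormal* if $\Sigma=I$. Write $W=O\Sigma^{1/2}$ with $O$ an isometry. The *active subspace* $\mathcal S$ is the range of $O$. It has dimension $m$ and contains the columns of $W$.

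Eqn. (1) is the GCN-based transfer GNN of [1], with an activation in its MLP and with features divided by $\sqrt D$. To recover their conventions, take $M=4D$, let $\phi$ be twice the activation, and absorb the normalization $\gamma$ into $P$. Their global learning rate $\eta_0DL$ becomes
$$\eta_U=\eta_V=\eta_A=\eta_0,\qquad \eta_a=\eta_b=\eta_0/4.$$
Their first-layer correction factor multiplies $\eta_U$.

**Assumption (K).** The following are at most $K$:

- the absolute row sums of $P$ and $Q$, and the input norms $|\xi(u)|$;
- $|\phi(0)|$ and the suprema of $|\phi'|,|\phi''|,|\phi'''|$;
- $|\nabla\mathcal L_u(0)|$ and the Lipschitz constant of $\nabla\mathcal L_u$;
- the five nonnegative base rates $\eta_U,\dots,\eta_b$.

This allows tanh, GELU and SiLU, with cross-entropy or with squared error and bounded labels. It allows mean aggregation on every graph, and symmetric degree normalization when adjacent degrees are comparable.

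The *narrow limit* has features $x(s,u)\in\mathbb R^m$ for $s\in[0,1]$:
$$
x(0)=U\xi,\qquad \partial_sx=A(s)Px+\mathbb E_\omega\big[b(s,\omega)\,\phi(a(s,\omega)\cdot x)\big],\qquad z_\infty=V^\top Qx(1).\tag{2}
$$
Here $\omega\sim\mathcal N(0,I_{2m})$. Initially $[U\ V]=I_m$, $A=0$ and $(a,b)(s,\omega)=\omega$. The limit is trained on the same batches with the base rates, using $L^2$ gradients. Sec. B.1 gives the explicit updates. It is deterministic and does not involve $D$, $M$ or $L$.

### 2.3 Effective Width with SGD

Model size enters through
$$\varepsilon^2:=\frac1L+\frac D{ML}.$$
For the shape used in [1], $\varepsilon^2=5/(4L)$. A superscript $t$ denotes the value after $t$ steps.

**Theorem 1. (Effective Width and Convergence Rate)** Fix $K,T,m$ and $\delta\in(0,1)$. There are $C$ and $\varepsilon_0>0$, depending only on these four numbers, with the following property. Assume (K), let $W$ be fixed with $\|W\|\le K$, and let $D\ge m$, $M\ge1$, $L\ge1$ satisfy $\varepsilon\le\varepsilon_0$. Then with probability at least $1-\delta$, for all $t\le T$:

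**(a)** The features stay near the active subspace:
$$\sum_u\mu_u\max_i\operatorname{dist}\big(x^t_i(u),\mathcal S\big)^2\le C\varepsilon^2 .$$

**(b)** The predictions follow the narrow limit:
$$\sum_u\mu_u\,|z^t(u)-z^t_\infty(u)|\le C\cdot\mathrm{err},\qquad \mathrm{err}:=\varepsilon^2+\frac{\varepsilon}{\sqrt D}+\|\Sigma-I\| .$$
The evaluation losses $\sum_u\mu_u\mathcal L_u$ of the two models also differ by at most $C\cdot\mathrm{err}$.

For Gaussian $W$ we have $\|\Sigma-I\|\le C/\sqrt D$ with probability $1-\delta$, so we may condition on $W$. Table 1 lists the resulting rates.

| $W$ | General $M$ | $M=4D$ | $M=4D$, best shape with $N_{\rm par}\asymp LD^2$ weights |
|---|---|---|---|
| Gaussian | $\frac1L+\frac D{ML}+\frac1{\sqrt D}$ | $\frac1L+\frac1{\sqrt D}$ | $N_{\rm par}^{-1/5}$, at $D\asymp L^2$ |
| Orthonormal | $\varepsilon^2+\frac{\varepsilon}{\sqrt D}$ | $\frac1L+\frac1{\sqrt{DL}}$ | $N_{\rm par}^{-1/2}$, at $D=m$ |

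*Table 1: Prediction error relative to the narrow limit.*

The mechanism is as follows. The encoder starts the forward signal in $\mathcal S$, and the decoder starts the backward signal there. While both stay in $\mathcal S$, so do the gradient updates. The initial weights do write outside $\mathcal S$, but these contributions are centered and independent across layers, and they sum to $O(\varepsilon)$. To affect a prediction, this leakage must be read back into $\mathcal S$, which costs a second factor of $\varepsilon$. The difficulty is that training makes the leakage depend on the weights that read it.

**Proposition 2. (Sharpness)** There are $c>0$ and an instance of (K) with $m=2$ and $T=1$ such that the following holds for every shape with $\varepsilon$ small enough. With probability at least $1/2$, the error $\max_{t\le1}|z^t-z^t_\infty|$ is at least $c(\varepsilon^2+\varepsilon/\sqrt D)$ for orthonormal $W$, and at least $c(\varepsilon^2+1/\sqrt D)$ for Gaussian $W$.

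### 2.4 Learning Rate Transfer with SGD

**Corollary 3. (Learning Rate Transfer)** Fix a finite grid of base rates. Let a proxy and a target network satisfy the hypotheses of Theorem 1 on the same data, with errors $\mathrm{err}'$ and $\mathrm{err}$. Choose the grid point that minimizes the proxy's evaluation loss after $T$ steps.

With probability at least $1-\delta$, the target's loss at this point is within $C(\mathrm{err}+\mathrm{err}')$ of its best loss on the grid. Here $C$ also depends on the size of the grid. If the narrow limit has a unique best grid point, then both networks select it once $\mathrm{err}+\mathrm{err}'$ is small enough.

*Proof.* Apply Theorem 1 to both networks at every grid point and take a union bound. Both loss curves are then uniformly close to that of the narrow limit. ∎

For an orthonormal proxy with $D=m$, we have $\mathrm{err}'=O(L^{-1/2})$. The proxy therefore needs depth, but its width need not grow with the target or with the desired accuracy.

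### 2.5 Effective Width with Adam

Adam normalizes each coordinate separately, so its updates need not lie in $\mathcal S$. No other subspace of bounded dimension can take its place.

**Proposition 4. (Adam Features)** Let $n_0=k=2$, $\phi=\tanh$ and $M=4D$, and let $W$ be Gaussian. For every $r$ there are data satisfying (K) and constants $\eta,c>0$ with the following property. Take one Adam step with zero stabilizing constant, using the rate $\eta/\sqrt D$ of [1] on the $b_{\ell j}$ and rate zero on the other weights. For all large $D$ and $L$, with probability at least $0.9$, every $r$-dimensional subspace $\mathcal S'$ satisfies
$$\sum_u\mu_u\operatorname{dist}\big(x_{2L}(u),\mathcal S'\big)^2\ge c .$$

## 3 Discussion

Under SGD and over a fixed horizon, widening a deep transfer GNN only reduces the fluctuations around one $m$-channel model. That model is nonlinear and trains its hidden neurons, but it sends $m$ numbers along an edge at each depth. Width is often regarded as the capacity that relieves bottlenecks in message passing [14–16]. In this regime SGD does not reach the additional capacity. We have not shown that this costs accuracy.

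The results have several limitations. The constants grow rapidly with $T$, and further channels may become active later in training. The constants also depend on $m$, so the theorem is uninformative for the bag-of-words citation networks in [1]. We do not cover ReLU, non-Gaussian residual weights, or the LayerNorm used in some SGD experiments of [1]. For Adam we prove no transfer theorem.

## A Related Works

The $1/L$ scaling in [1] follows CompleteP [5], whose limit was derived by dynamical mean field theory in [6]. Chizat [3] showed that depth alone averages out the initialization and leads to a mean ODE in $\mathbb R^D$. Coupling each neuron to a mean-field copy of itself, as we do, is the approach taken there.

Chaintron, Chizat and Maass [2] then sent $D\to\infty$ by a cavity argument. Their Gaussian model is (1) with $P=0$ and $Q=I$. Their theorem also allows sub-Gaussian weights and has constants independent of $m$, which ours does not. Since they describe the same limit, its low rank is implicit in their equations. We are not aware of a previous statement or use of it.

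Zhang and Hayou [7] prove joint convergence for linear residual networks and observe a $1/L$ depth rate numerically. Learning rate transfer across width is studied rigorously in [8, 9].

Reduction of dimension by symmetry is known for wide two-layer networks [10, 11], and low-dimensional updates are known for deep linear networks [12]. Our splitting of the error into a random walk and a more regular remainder borrows the idea of controlled rough paths [13].

## B Scaling Analysis

Constants $C$ depend only on $K,T,m,\delta$, and $C_q$ may also depend on an integer $q\ge0$. We take $\varepsilon_0\le1/e$ and decrease it finitely many times. Let $\Pi$ be the projection onto $\mathcal S$, and put
$$n=LM,\qquad \rho=\varepsilon^2+\varepsilon/\sqrt D .$$
We often use $1/L\le\varepsilon^2$ and $D/n\le\varepsilon^2$.

### B.1 Training Equations and the Reference Network

**A measure on nodes.** Let $\bar\mu$ be the average of $\mu,\mu^0,\dots,\mu^{T-1}$. Let $B=(|P|+|Q|)/(4K)$, with entrywise absolute values. The measure $\sum_{r\ge0}\bar\mu B^r$ has mass in $[1,2]$. Normalize it to a probability vector $\nu$. Then $\mu,\mu^t\le C\nu$ and $\nu B\le\nu$.

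Nodes with $\nu_u=0$ do not influence the others, and we discard them. Write $\nu[f]=\sum_u\nu_uf(u)$, and let $P^*,Q^*$ be the adjoints in $L^2(\nu)$. The matrices $|P|,|Q|,|P^*|,|Q^*|$ have norm at most $4K$ on $L^1(\nu)$, $L^2(\nu)$ and $L^\infty$.

**Backpropagation.** Block $i$ maps $x_i$ to $x_{i+1}$. Define $p_i(u)$ so that $\nu_up_i(u)$ is the gradient of the batch loss with respect to $x_i(u)$. In a formula attached to a block, $x$ denotes its input and $p$ the backward signal at its output. For each neuron set
$$h=a\cdot x,\qquad g=b\cdot p,\qquad \alpha=\phi(h),\qquad \beta=\phi'(h)g .$$
With $\Delta(u)=(\mu_u^t/\nu_u)\nabla\mathcal L_u(z(u))$, the backward pass is
$$
p_{2L}=VQ^*\Delta,\qquad p_{2\ell+1}=p_{2\ell+2}+\frac1n\sum_ja_{\ell j}\beta_{\ell j},\qquad p_{2\ell}=p_{2\ell+1}+\frac1LA_\ell^\top P^*p_{2\ell+1}.\tag{3}
$$
One step subtracts from $a,b,A,U,V$, respectively,
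$$
\eta_a\nu[\beta x],\quad \eta_b\nu[\alpha p],\quad \eta_A\nu[p(Px)^\top],\quad \eta_U\nu[p_0\xi^\top],\quad \eta_V\nu[(Qx_{2L})\Delta^\top].\tag{4}
$$
The narrow limit uses the updates (4) at each $(s,\omega)$, with $-\partial_sp=A^\top P^*p+\mathbb E_\omega[a\beta]$.

Each forward construction below has a *mirror* for the backward pass. It exchanges $a$ with $b$, $x$ with $p$ and $\alpha$ with $\beta$, replaces $A,P$ by $A^\top,P^*$, and reverses the order of the blocks.

**Reference network.** This network has depth $L$ and lives in $\mathcal S$. Its variables carry bars. It follows (1), (3) and (4) with $\frac1M\sum_j$ replaced by $\mathbb E_\omega$, where $\omega$ is standard Gaussian in $\mathcal S\times\mathcal S$. It starts from $[\bar U\ \bar V]=W$, $\bar A_\ell=0$ and $(\bar a_\ell,\bar b_\ell)(\omega)=\omega$. It is deterministic, and $\bar A_\ell=\Pi\bar A_\ell\Pi$ at all times.

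**Lemma 5. (Reference Network)** For $t\le T$, the quantities $\bar x,\bar p,\bar\Delta,\bar U,\bar V,\bar A$ are bounded by $C$, and $\bar a,\bar b,\bar h,\bar g,\bar\alpha,\bar\beta$ are bounded by $C(1+|\omega|)$. Moreover
$$\max_u|\bar z(u)-z_\infty(u)|\le C\varrho,\qquad \varrho:=1/L+\|\Sigma-I\| .$$

*Proof.* Suppose the weight bounds hold at step $t$. In the supremum norm over nodes, the forward vector field is then $C$-Lipschitz and bounded at zero. The backward vector field is linear with norm at most $C$. Grönwall's inequality bounds $\bar x$, hence $\bar\Delta$, hence $\bar p$. Eqn. (4) gives the weight bounds at step $t+1$. The same induction applies to the narrow limit.

For the comparison, identify $\mathcal S$ with $\mathbb R^m$ through $O$, and view the reference weights as step functions of $s$. Suppose that at step $t$, uniformly in $s$, the two models differ by at most $C\varrho$ in $U,V,A$ and by at most $C\varrho(1+|\omega|)^q$ in $a,b$. This holds at $t=0$ because $\|\Sigma^{1/2}-I\|\le\|\Sigma-I\|$.

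Over one layer, the reference state moves by $1/L$ times the vector field in (2), formed with its own weights, up to $O(L^{-2})$. The limit state varies by $O(1/L)$ within the layer. The discrepancy $d_\ell$ after $\ell$ layers therefore satisfies
$$d_{\ell+1}\le(1+C/L)d_\ell+C\varrho/L,$$
so $d_\ell\le C\varrho$. Since $\phi''$ is bounded and $\omega$ has all moments, the coefficients of the two backward equations differ by $C\varrho$. The same recursion then bounds the backward discrepancy. Eqn. (4) gives the hypothesis at step $t+1$ with a larger $q$. ∎

### B.2 Feature Stability

When $D\gg M$, a single MLP has a large Lipschitz constant. We therefore estimate all layers together.

Index the $n$ neurons by $\iota=(\ell,j)$. For an array $f=(f_\iota)$, write
$$\langle f\rangle=\frac1n\sum_\iota f_\iota,\qquad \|f\|_2=\langle|f|^2\rangle^{1/2}.$$
A quantity attached to a layer, or to the whole network, is an array that is constant in the remaining indices. Matrix norms are operator norms.

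Let $a^0,b^0,A^0$ be the initial weights. Put
$$\omega_\iota=(\Pi a^0_\iota,\Pi b^0_\iota),\qquad a^\perp=(I-\Pi)a^0,\qquad b^\perp=(I-\Pi)b^0 .$$
These three families are independent Gaussians. Also put
$$\Omega_\iota=1+|\omega_\iota|,\qquad \Lambda=\log(1/\varepsilon),\qquad w_\iota=\min(\Omega_\iota,\Lambda).$$

For a scalar array $v$, let $\mathsf G_v$ be the $n\times D$ matrix with rows $v_\iota a^0_\iota/\sqrt n$. Let $\mathsf H_v$ be the $n\times n$ matrix whose $(\iota,\iota')$ entry is $v_\iota\,a_\iota^0\cdot b^0_{\iota'}/n$ if $\iota'$ lies in an earlier layer than $\iota$, and zero otherwise.

**Lemma 6. (Initial Weights)** Let $I$ be a fixed set of neurons and let $v=w^q\mathbf 1_I$. Then $\|\mathsf G_v\|+\|\mathsf H_v\|$ has $L^4$ norm at most $C_q\big(\sqrt{|I|/n}+\varepsilon\Lambda^q\big)$.

*Proof.* Split both matrices into the parts coming from $\mathcal S$ and $\mathcal S^\perp$. The first parts have Frobenius norms at most $\|v\Omega\|_2$ and $\|v\Omega\|_2\|\Omega\|_2$. By Minkowski's inequality, $\|v\Omega\|_2$ has $L^8$ norm at most $C_q\sqrt{|I|/n}$, and $\|\Omega\|_2$ has $L^8$ norm at most $C$.

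Now condition on all $\omega_\iota$. Gordon's inequality [17, Prop. 10.1] states that
$$\mathbb E\|XGY\|\le\|X\|_F\|Y\|+\|X\|\|Y\|_F$$
for a standard Gaussian matrix $G$. It gives $\mathbb E\|\mathsf G_v^\perp\|\le\|v\|_2+\Lambda^q\sqrt{D/n}$. The norm is a $\Lambda^q/\sqrt n$-Lipschitz function of the Gaussian entries. Gaussian concentration therefore gives the same bound in $L^4$, up to a constant.

Finally, condition also on $a^0$ and fix a unit vector $y\in\mathbb R^n$. Entry $\iota'$ of $y^\top\mathsf H_v^\perp$ equals $b_{\iota'}^\perp\cdot Y_{\iota'}/\sqrt n$, where $Y_{\iota'}$ is $(\mathsf G_v^\perp)^\top$ applied to a restriction of $y$. The entries are thus independent centered Gaussians of variance at most $\|\mathsf G^\perp_v\|^2/n$. Hence
$$\mathbb P\big(|y^\top\mathsf H^\perp_v|>(1+s)\|\mathsf G_v^\perp\|\big)\le e^{-ns^2/2}.$$
A union bound over a $\frac12$-net of $5^n$ unit vectors shows that $\|\mathsf H_v^\perp\|$ has conditional $L^4$ norm at most $C\|\mathsf G_v^\perp\|$. ∎

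For each power of two $J\le\varepsilon^{-2}$, divide the layers into $J$ consecutive *stretches* of at most $2L/J$ layers. Let $\mathcal E$ be the event that the following bounds and their mirrors hold:

- $\|\mathsf G_{w^q}\|+\|\mathsf H_{w^q}\|+\|\Omega^q\|_2\le C_q$ for every $q$, and $\frac1L\sum_\ell\|A^0_\ell\|^2\le C$;
- $\|\mathsf G_{\mathbf 1_I}\|+\|\mathsf H_{\mathbf 1_I}\|\le CJ^{-1/8}$ for every such $J$ and each of its stretches $I$.

With large enough constants, $\mathbb P(\mathcal E)\ge1-\delta/2$. For the first line, use $\varepsilon\Lambda^q\le C_q$ and Markov's inequality with summable failure probabilities. For the second, Lemma 6 shows that a stretch exceeds $\lambda J^{-1/8}$ with probability $O(\lambda^{-4}J^{-3/2})$. This is summable over the stretches and over $J$.

**Paths.** A *path* is a sequence $R_0,\dots,R_{2L}$ in $\mathbb R^D$ together with a representation
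$$R_{2\ell+1}-R_{2\ell}=r_{2\ell},\qquad R_{2\ell+2}-R_{2\ell+1}=\frac1n\sum_jb^0_{\ell j}c_{\ell j}+r_{2\ell+1}.$$
Its size is $N(R)=|R_0|+\|c\|_2+\sum_i|r_i|$. The scalars $c_\iota$ and vectors $r_i$ may depend on the initial weights in any way. As usual, a neuron of layer $\ell$ reads $R_{2\ell+1}$. On $\mathcal E$,
$$\max_i|R_i|\le CN(R),\qquad \|v\,a^0\cdot R\|_2\le(\|\mathsf G_v\|+\|\mathsf H_v\|)\,N(R).\tag{5}$$
The first bound uses the mirror of $\mathsf G_1$. For the second, the $c$ terms contribute exactly $\mathsf H_vc$, while $R_0$ and each $r_i$ contribute at most $\|\mathsf G_v\|$ times their length.

**Lemma 7. (Path Stability)** Let $R(u)$ be a path for each node $u$. Let $\kappa_\iota\ge1$ satisfy $\|\kappa\|_2\le C_1$, and let $f_\iota(u)\ge0$. Suppose that
$$|c_\iota|\le C_1\big(|a_\iota^0\cdot R|+\kappa_\iota|R|+f_\iota\big),$$
$$|r_{2\ell}|\le\frac{C_1}n\sum_j\kappa_{\ell j}\big(|PR_{2\ell}|+f_{\ell j}\big),\qquad |r_{2\ell+1}|\le\frac{C_1}n\sum_j\kappa_{\ell j}\big(|c_{\ell j}|+f_{\ell j}\big).$$
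Let $|\cdot|_*$ be either the $L^\infty$ or the $L^2(\nu)$ norm over nodes. On $\mathcal E$, if $\varepsilon$ is small enough in terms of $C_1$, then
$$|N(R)|_*\le C_2F,\qquad F:=\big|\,|R_0|+\|f\|_2\,\big|_*,$$
where $C_2$ depends only on $C_1,K,T,m,\delta$. The mirror statement also holds.

*Proof.* Let $N_i$ be the size of the path stopped at position $i$, and let $y_i=|N_i|_*$. Set $\tau_{2\ell}=\tau_{2\ell+1}=\frac1n\sum_j\kappa_{\ell j}^2$. Then $\tau_i\ge1/L$ and $\sum_i\tau_i\le2C_1^2$.

Fix $J$, let $i_1,\dots,i_J$ be the end positions of its stretches, and let $\theta=CJ^{-1/8}$ be the bound from $\mathcal E$. Apply (5) on each stretch. The neurons whose blocks end by position $i$ contribute at most
$$\theta^2\Big(N_i^2+\sum_{i_s<i}N_{i_s}^2\Big)$$
to $\|a^0\cdot R\|_2^2$. Insert this in the hypothesis on $c$, and apply Cauchy–Schwarz to the hypotheses on $r$. The result is
$$y_i^2\le C'\Big(F^2+\sum_{i'<i}\tau_{i'}y_{i'}^2+\theta^2\sum_{i_s<i}y_{i_s}^2+\theta^2y_i^2\Big),$$
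with $C'$ independent of $J$. Choose $J$ so that $C'\theta^2\le\frac12$, which is allowed once $\varepsilon^{-2}\ge J$. Absorb the last term and apply the discrete Grönwall inequality. ∎

**Proposition 8. (Feature Stability)** On $\mathcal E$ and for $t\le T$, the quantities $x,p,\Delta,U,V$ are bounded by $C$. Also $\|\kappa\|_2\le C$, where from now on
$$\kappa=\Omega+|a-a^0|+|b-b^0|+\|A\| .$$

*Proof.* The bounds on $\kappa,U,V$ hold at $t=0$. Suppose they hold at step $t$.

The sequence $x$ is a path with $c=\alpha$, $r_{2\ell}=A_\ell Px/L$ and $r_{2\ell+1}=\frac1n\sum_j(b-b^0)\alpha$. Lemma 7, with $f=1$ and the supremum norm, bounds $x$ and $\|\alpha(u)\|_2$. Hence $\Delta$ and $p_{2L}$ are bounded.

The sequence $p$ is a mirror path with $c=\beta$, and $|\beta|\le K(|b^0\cdot p|+\kappa|p|)$. Thus $p$ and $\|\beta(u)\|_2$ are bounded. Eqn. (4) gives the bounds at step $t+1$. ∎

### B.3 Update Stability

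Evaluate each reference neuron at $\omega=\omega_\iota$. Hats denote errors, as in $\hat x=x-\bar x$ and $\hat U=U-\bar U$. For the residual weights, define the errors by
$$a=\bar a+a^\perp+\hat a,\qquad b=\bar b+b^\perp+\hat b,\qquad A=\bar A+A^0+\hat A .$$
All five weight errors vanish at $t=0$. Write $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal E}\,\cdot\,]$. We use three definitions.

- An array $f_\iota(u)$ is *small* if $\mathbb E'\nu[\|w^qf\|_2^2]\le C_q\varepsilon^2$ for every $q$.
- A *noise* is a family of centered vectors $\chi_i(u)$ such that $\chi_i$ depends only on the initial weights of block $i$ and $\mathbb E|\chi_i(u)|^2\le C\varepsilon^2/L$.
- The error $\hat x$ is *controlled* if $\hat x=Z+R$, where $Z_i=\sum_{i'<i}\chi_{i'}$ for a noise $\chi$, and $R$ is a path with $\mathbb E'\nu[N(R)^2]\le C\varepsilon^2$.

Smallness is preserved by sums, by bounded factors, and by $P,Q,P^*,Q^*$ and $\nu[\cdot]$. Gaussian tails show that $\Omega^q\mathbf 1_{\Omega>\Lambda}$ is small for every $q$.

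Part (ii) of the next lemma supplies the second factor of $\varepsilon$.

**Lemma 9. (Controlled Errors)** Suppose $\hat x$ is controlled.

(i) We have $\mathbb E'\nu[\max_i|\hat x_i|^2]\le C\varepsilon^2$, and the arrays $\Omega^q\hat x$ and $a^\perp\cdot\hat x$ are small.

(ii) For every noise $\zeta$, we have $\mathbb E'\nu\big[\,|\sum_i\zeta_i\cdot\hat x_i|\,\big]\le C\varepsilon^2$.

The mirror statements hold for $\hat p$.

*Proof.* (i) Doob's inequality gives $\mathbb E\max_i|Z_i|^2\le C\varepsilon^2$. With (5), this proves the first claim. It also proves that $\Omega^q\hat x$ is small, because all $\|\Omega^q\|_2$ are bounded on $\mathcal E$.

Since $Z_i$ is independent of block $i$, each neuron satisfies $\mathbb E[w^{2q}(a^0\cdot Z)^2]\le C_q\varepsilon^2$. By (5), $a^0\cdot R$ is small too. Finally, $|a^\perp\cdot\hat x|\le|a^0\cdot\hat x|+\Omega|\hat x|$.

(ii) The terms $\zeta_i\cdot Z_i$ are martingale differences. Their sum has second moment at most $\sum_i\mathbb E|\zeta_i|^2\,\mathbb E|Z_i|^2\le C\varepsilon^4$.

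For the remainder, put $Y_i=\sum_{i'\ge i}\zeta_{i'}$ and sum by parts:
$$\sum_i\zeta_i\cdot R_i=Y_0\cdot R_0+\sum_iY_{i+1}\cdot r_i+\big\langle c_{\ell j}\,b^0_{\ell j}\cdot Y_{2\ell+2}\big\rangle .$$
In absolute value this is at most $N(R)\big(\max_i|Y_i|+\|b^0\cdot Y\|_2\big)$. The second factor has mean square at most $C\varepsilon^2$, by Doob's inequality and because $Y_{2\ell+2}$ is independent of $b^0_{\ell j}$. Apply Cauchy–Schwarz. ∎

**Proposition 10. (Update Stability)** For $t\le T$, the errors $\hat x$ and $\hat p$ are controlled. The five weight errors and $\hat h,\hat g,\hat\alpha,\hat\beta$ are small.

*Proof.* Suppose the weight errors are small at step $t$.

**Forward Pass.** Define
$$\chi_{2\ell}=\frac1LA^0_\ell P\bar x,\qquad \chi_{2\ell+1}=\frac1n\sum_j\big((\bar b+b^\perp)\bar\alpha-\mathbb E_\omega[\bar b\bar\alpha]\big).$$
These are centered, because $\bar x$ is deterministic and $b^\perp$ is independent of $\omega$. Their mean squares are at most $C/L^2$ and $CMD/n^2$. So $\chi$ is a noise.

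Let $Z$ be its partial sums, and put $Z^*=\max_i|Z_i|$. Subtracting the reference recursion from (1) shows that $R=\hat x-Z$ is a path, with
$$R_0=\hat U\xi,\quad c=\hat\alpha,\quad r_{2\ell}=\frac1L\big(AP\hat x+\hat AP\bar x\big),\quad r_{2\ell+1}=\frac1n\sum_j\big((b-b^0)\hat\alpha+\hat b\bar\alpha\big).$$
Since $a^\perp\cdot\bar x=0$, we have $\hat h=a\cdot\hat x+\hat a\cdot\bar x$. Also $|\hat\alpha|\le K|\hat h|$ and $|\bar\alpha|\le C\kappa$. Lemma 7 therefore applies in $L^2(\nu)$ with
$$f=|a^0\cdot Z|+\kappa Z^*+|P|Z^*+|\hat a|+|\hat b|+\|\hat A\| .$$
We have $\mathbb E'\nu[\|f\|_2^2]\le C\varepsilon^2$, so $\hat x$ is controlled.

Now write $\hat h=(\bar a+a^\perp)\cdot\hat x+\hat a\cdot x$. Lemma 9(i) and Prop. 8 show that $\hat h$ is small. So are $\hat\alpha$, $\hat z$, $\hat\Delta$ and $\hat p_{2L}$.

**Backward Pass.** We have
$$\hat\beta=\phi'(h)\hat g+\big(\phi'(h)-\phi'(\bar h)\big)\bar g .$$
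Because $\phi'$ is both bounded and Lipschitz, the last term is at most $C(w|\hat h|+\Omega\mathbf 1_{\Omega>\Lambda})$, which is small. Add this bound to the mirror of $f$. The mirror of the forward argument then shows that $\hat p$ is controlled and that $\hat g$ is small. Hence $\hat\beta$ is small.

**Weight Updates.** The array $\beta x-\bar\beta\bar x=\hat\beta x+\bar\beta\hat x$ is small, and so is $\alpha p-\bar\alpha\bar p$. The other three updates in (4) are products of bounded factors with small errors. Thus the weight errors are small at step $t+1$. ∎

### B.4 Errors in the Active Subspace

The errors of individual neurons are of order $\varepsilon$. We now show that their averages are of order $\rho$.

A *test of order $q$* is a deterministic function $\psi_\ell(\omega)$, evaluated at $\omega_\iota$, with $|\psi|\le w^q$. An array $f$ is *negligible* if, for every $q$,
$$\sum_u\nu_u\sup_\psi\mathbb E'\big|\langle\psi f(u)\rangle\big|\le C_q\rho,$$
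where the supremum is over tests of order $q$. Arrays with values in $\mathcal S$ are treated coordinatewise.

A *coefficient* is a deterministic function of $(\ell,\omega,u)$ bounded by $C\Omega^q$ for some $q$. By Lemma 5, the barred quantities are coefficients.

Put $e_i=\Pi\hat x_i$ and $E_i=\mathbb E'\nu[|e_i|]$. The following rules and their mirrors hold.

**R1.** Negligibility is preserved by sums and by $\nu[\cdot]$. An array bounded by a product of two small arrays is negligible, by Cauchy–Schwarz.

**R2.** If $f$ is small and negligible and $\psi$ is a coefficient, then $\psi f$ is negligible. Indeed, $\psi\mathbf 1_{\Omega\le\Lambda}$ is a multiple of a test at each node, while $\psi\mathbf 1_{\Omega>\Lambda}$ is small and R1 applies.

**R3.** The array $a^\perp\cdot\hat x$ is negligible. To see this, choose any test $\psi$ at each node and apply Lemma 9(ii) to the noise $\zeta_{2\ell+1}=\frac1n\sum_j\psi a^\perp$.

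**R4.** If $\psi$ is an $\mathcal S$-valued coefficient supported on a set $I$ of layers, then
$$\mathbb E'\nu\big[|\langle\psi\cdot e\rangle|\big]\le C\varepsilon^2+\frac CL\sum_{\ell\in I}E_{2\ell+1}.$$
The mean $\mathbb E_\omega\psi$ is bounded and gives the second term. The rest is covered by Lemma 9(ii) with $\zeta_{2\ell+1}=\frac1n\sum_j(\psi-\mathbb E_\omega\psi)$.

**Proposition 11. (Prediction Error)** For $t\le T$, we have $\mathbb E'\nu[|\hat z|]\le C\rho$.

*Proof.* Our induction hypothesis is that $\Pi\hat a$ and $\Pi\hat b$ are negligible and that
$$\mathbb E'\|\Pi\hat U\|+\mathbb E'\|\Pi\hat V\|+\max_\ell\mathbb E'\|\Pi\hat A_\ell\Pi\|\le C\rho .$$
It is trivial at $t=0$. Assume it at step $t$, so that $E_0\le C\rho$. We bound $E_i$ by summing the increments of $e$ over the blocks before position $i$. All sizes below are measured in $\mathbb E'\nu[|\cdot|]$.

**Message Passing Blocks.** The increment of $e$ is
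$$\frac1L\Big(\Pi A^0P\bar x+\Pi A^0P\hat x+\Pi\hat A\Pi P\bar x+\Pi\hat AP\hat x+\bar APe\Big).$$
After summation over layers, the five terms contribute as follows.

1. The first is a sum of independent centered vectors of mean square $O(1/(DL^2))$. It contributes $C/\sqrt{DL}\le C\rho$.
2. The second contributes $C\varepsilon^2$. Apply Lemma 9(ii) with $\zeta_{2\ell}=(A^0_\ell)^\top o/L$ for each basis vector $o$ of $\mathcal S$, and then apply $P$.
3. The third contributes $C\rho$, by the induction hypothesis.
4. The fourth contributes $C\varepsilon^2$, as a product of small arrays.
5. The fifth contributes at most $\frac CL\sum_{i'<i}E_{i'}$.

**MLP Blocks.** The increment of $e$ is
$$\frac1n\sum_j\Big(\big(\bar b\bar\alpha-\mathbb E_\omega[\bar b\bar\alpha]\big)+\bar\alpha\,\Pi\hat b+\hat\alpha\,\Pi\hat b+\bar b\hat\alpha\Big).$$
The first term is centered and independent across neurons, and it contributes $C/\sqrt n\le C\rho$. The next two are negligible, by R2 and R1. For the last, expand
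$$\hat h-\bar a\cdot e=a^\perp\cdot\hat x+\Pi\hat a\cdot\bar x+\hat a\cdot\hat x .\tag{6}$$
This array is small, and it is negligible by R3, R2 and R1. Since $\hat\alpha=\phi'(\bar h)\hat h+O(\hat h^2)$, the array $\hat\alpha-\phi'(\bar h)\,\bar a\cdot e$ is also small and negligible.

By R2, $\bar b\hat\alpha$ therefore differs by a negligible array from $\bar b\,\phi'(\bar h)\,\bar a\cdot e$, to which R4 applies. The indicator of a set of layers is a test, so each negligible array contributes $C\rho$.

Together, the two kinds of block give
$$E_i\le C\rho+\frac CL\sum_{i'<i}E_{i'} .$$
By Grönwall's inequality, $E_i\le C\rho$ for all $i$. R4 now shows that $e$ times any coefficient is negligible. Hence $\hat h$ and $\hat\alpha$ are negligible.

**Decoder Layer.** Since $\bar V$ and $\bar x$ take values in $\mathcal S$,
$$\hat z=\bar V^\top Qe_{2L}+(\Pi\hat V)^\top Q\bar x_{2L}+\hat V^\top Q\hat x_{2L}.$$
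The first two terms are at most $C\rho$, and the last is a product of small quantities. This proves the claimed bound at step $t$. As $|\hat\Delta|\le C|\hat z|$, the same bound holds for
$$\Pi\hat p_{2L}=\Pi\hat VQ^*\Delta+\bar VQ^*\hat\Delta .$$

**Backward Pass.** Let $\sigma=\phi'(h)-\phi'(\bar h)$. It is small. It is also negligible, because $\sigma=\phi''(\bar h)\hat h+O(\hat h^2)$. Hence
$$\hat\beta-\phi'(\bar h)\hat g=\bar g\sigma+\sigma\hat g$$
is negligible by R2 and R1. The mirror of (6) now shows that $\hat\beta-\phi'(\bar h)\,\bar b\cdot\Pi\hat p$ is negligible, and it is small by Prop. 10.

This is the mirror of the only property of $\hat\alpha$ used above. The mirrored block estimates therefore give $\mathbb E'\nu[|\Pi\hat p_i|]\le C\rho$ for all $i$. It follows that $\hat\beta$ is negligible, as is $\Pi\hat p$ times any coefficient.

**Weight Updates.** We have
$$\Pi(\beta x)-\bar\beta\bar x=\hat\beta\bar x+\bar\beta e+\hat\beta e,$$
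which is negligible by R2, R4 and R1. So $\Pi\hat a$ is negligible at step $t+1$, and $\Pi\hat b$ is its mirror. The increment of $\Pi\hat A_\ell\Pi$ is bounded by $C\nu[|\Pi\hat p|+|e|]$. The increments of $\Pi\hat U$ and $\Pi\hat V$ are bounded by $C\nu[|\Pi\hat p_0|]$ and $C\nu[|e_{2L}|+|\hat\Delta|]$. This closes the induction. ∎

**Proof of Theorem 1.** Since $\bar x\in\mathcal S$, we have $\operatorname{dist}(x,\mathcal S)\le|\hat x|$. Recall that $\mu\le C\nu$ and $\mathbb P(\mathcal E)\ge1-\delta/2$. Apply Markov's inequality to Lemma 9(i) and Prop. 11 for each $t\le T$. This gives (a), and with Lemma 5 it gives (b). On $\mathcal E$ the predictions are bounded, and the losses are Lipschitz on bounded sets, which gives the statement about losses. ∎

### B.5 Sharpness

**Proof of Proposition 2.** Take one node with $P=Q=1$ and $\xi=1$. Let $\phi$ be the identity and let the loss be $\frac12(z-1)^2$. Set $\eta_V=1$ and the other rates to zero. Then $z^0_\infty=0$ and $z^1_\infty=1$. With $x=x_{2L}$, the finite network has
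$$z^0=V\cdot x,\qquad z^1-1=(1-z^0)(|x|^2-1).$$

Block $i$ multiplies by $I+B_i$, where the $B_i$ are independent. For fixed $y$, the vector $B_iy$ is centered and isotropic with $\mathbb E|B_iy|^2=\theta_i|y|^2$, and $\sum_i\theta_i=\varepsilon^2$. Write $x-U=Z+R$ with
$$Z=\sum_iB_iU,\qquad R=\sum_iB_i(x_i-U).$$

Let $W$ be orthonormal. Orthogonality of martingale differences gives $\mathbb E|x_i-U|^2\le C\varepsilon^2$ and $\mathbb E|R|^2\le C\varepsilon^4$. By isotropy, $\mathbb E(o\cdot R)^2\le C\varepsilon^4/D$ for every unit vector $o$.

Given the $a_\iota$, the vector $Z$ is an isotropic Gaussian. Its variance per coordinate is
$$\frac1{DL}+\frac1{n^2}\sum_\iota(a_\iota\cdot U)^2 .$$
This is within a factor of two of $\varepsilon^2/D$ with probability tending to one as $\varepsilon\to0$. So with probability at least $1/2$,
$$\frac{c\varepsilon}{\sqrt D}\le|z^0|\le\frac{C\varepsilon}{\sqrt D},\qquad |x|^2-1=|x-U|^2+2U\cdot(x-U)\ge c\varepsilon^2-\frac{C\varepsilon}{\sqrt D}.$$
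If $c\varepsilon^2\ge2C\varepsilon/\sqrt D$, the error at $t=1$ gives the claim. Otherwise the error at $t=0$ does.

For Gaussian $W$, we have $z^0\sim\mathcal N(0,|x|^2/D)$ given $x$, and $|U|^2-1=O(D^{-1/2})$ in probability. The same two estimates then hold with $1/\sqrt D$ in place of $\varepsilon/\sqrt D$, and we conclude in the same way. ∎

### B.6 Adam Features

**Proof of Proposition 4.** Take $P=0$ and $Q=I$. The batch consists of two equally weighted nodes. Their inputs are the two standard basis vectors of $\mathbb R^2$, and each has squared loss with its own input as label. Below, $\phi$ acts coordinatewise on $\mathbb R^2$, $\eta\le1$, and $o(1)$ denotes convergence to zero in probability as $D,L\to\infty$.

**The Update.** Let $\lambda_\iota=U^\top a^0_\iota$, and let $v_d$ be $\sqrt D$ times row $d$ of $V$. At $t=0$ the reference signals are constant in depth, and $\bar z=o(1)$. By Prop. 10, coordinate $d$ of $-2\sqrt D\,\nu[\alpha_\iota p]$ equals $\phi(\lambda_\iota)\cdot v_d$, up to an error whose mean square over $(\iota,d)$ is $o(1)$.

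The limiting law of $\phi(\lambda_\iota)\cdot v_d$ has no atom at zero, so the signs differ on an $o(1)$ fraction of the pairs. The first Adam step is a sign step. Therefore
$$\|b-b^0-\eta\mathsf s\|_2=o(1),\qquad \mathsf s_{\iota,d}:=D^{-1/2}\operatorname{sign}\big(\phi(\lambda_\iota)\cdot v_d\big).$$

**The New Features.** For $|\xi|\le1$ and $\lambda\sim\mathcal N(0,I_2)$, define
$$F_\xi(v)=\mathbb E\big[\phi(\lambda\cdot\xi)\operatorname{sign}(\phi(\lambda)\cdot v)\big],\qquad \mathbf F_\xi=D^{-1/2}\big(F_\xi(v_d)\big)_{d\le D}.$$
We compare the new forward pass with $y_i=U\xi+\eta\frac{\lfloor i/2\rfloor}L\mathbf F_\xi$. Since $b^0$ is centered and independent of $a^0$, and $U^\top U\to I$,
$$\mathbb E\big[(b^0+\eta\mathsf s)\,\phi(a^0\cdot y_i)\,\big|\,W\big]=\eta\mathbf F_\xi+O(\eta^2)+o(1).$$

Let $Z$ be the partial sums of the noise obtained by centering $\frac1n\sum_j(b^0+\eta\mathsf s)\phi(a^0\cdot y)$. Then $x-y-Z$ is a path with $c=\phi(a^0\cdot x)-\phi(a^0\cdot y)$. Lemma 7 applies with $\kappa=1$ and
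$$f=|a^0\cdot Z|+|b-b^0-\eta\mathsf s|+C\eta^2+o(1).$$
Take $\delta=0.05$. On $\mathcal E$, for any fixed finite set of inputs,
$$x_{2L}=U\xi+\eta\mathbf F_\xi+O(\eta^2)+o(1).\tag{7}$$

**Rank.** All odd Taylor coefficients of $\tanh$ are nonzero. Differentiating at $\xi=0$ shows that the closed span of the functions $\lambda\mapsto\phi(\lambda\cdot\xi)$ in Gaussian $L^2$ contains every monomial of odd degree. It therefore contains every odd function in $L^2$.

Put $s=r+3$ and take pairwise nonparallel vectors $v^{(1)},\dots,v^{(s)}$. The odd functions $\lambda\mapsto\operatorname{sign}(\phi(\lambda)\cdot v^{(i)})$ jump across different curves, so they are linearly independent. Hence the vectors $(F_\xi(v^{(i)}))_{i\le s}$ span $\mathbb R^s$, and we can choose $\xi_1,\dots,\xi_s$ with $F_{\xi_1},\dots,F_{\xi_s}$ linearly independent. These functions are continuous away from zero, so they are also independent in $L^2$.

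Add $s$ nodes with these inputs and let $\mu$ be uniform on them. By the law of large numbers, the least singular value of $[\mathbf F_{\xi_1}\cdots\mathbf F_{\xi_s}]$ converges to some $\sigma_*>0$. The terms $U\xi$ in (7) form a matrix of rank at most two. By Weyl's inequality, singular value number $r+1$ of the feature matrix is at least
$$\eta\sigma_*-C\sqrt s\,\eta^2-o(1).$$
For a small fixed $\eta$ this eventually exceeds $\eta\sigma_*/2$. The Eckart–Young theorem gives the claim with $c=\eta^2\sigma_*^2/(4s)$. ∎
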